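# ON QUASI-PSEUDOMONOTONE HEMIVARIATIONAL INEQUALITIES AND THE $(S)_+$ CONDITION FOR MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalmoun's existence theorem for hemivariational inequalities admits quasi-pseudomonotone superpotentials when the leading operator satisfies the $(S)_+$ condition. We determine how far this condition can be relaxed for demicontinuous coercive operators that are monotone, or monotone up to compact seminorms, on a closed convex subset of a reflexive Banach space. The inequality is solvable for all such superpotentials with the usual growth bound if and only if the operator satisfies $(S)_+$ or has a potential. For every other operator in this class, solvability is destroyed by the sum of a convex function and a $C^1$ function with compact derivative. We give an application to elliptic operators, a cubic polynomial counterexample, and an example showing that the characterization does not extend to all pseudomonotone operators.

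*Key words and phrases:* Hemivariational inequalities, quasi-pseudomonotonicity, $(S)_+$ condition, potential operators, compact perturbations.

2020 *Mathematics Subject Classification.* 47J20, 47H05, 49J40.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Following Naniewicz and Panagiotopoulos [12], we consider the problem of finding $\bar x\in C$ such that

$$\langle A\bar x-l,\,y-\bar x\rangle+J^0(\bar x,y-\bar x)+\varphi(y)-\varphi(\bar x)\ge0\quad\text{for all }y\in C. \tag{HI}$$

Here $A:C\to X'$ is an operator, $J$ is locally Lipschitz, $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $l\in X'$.

Kalmoun [10, Theorem 5.2] solves (HI) when $A$ is coercive, pseudomonotone and locally bounded on finite dimensional subspaces. He assumes a growth bound on $J$ and one of two conditions: either $J$ is in the pseudomonotone class $PM(C)$, or $J$ is in the larger class $QPM(C)$ and $A$ satisfies $(S)_+$. We ask whether $(S)_+$ is needed in the second case.

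For quasimonotone maps, such as the sum of a monotone map and a compact one, the classical theory yields only approximate solutions unless a closedness condition is added; see [2, 8]. The perturbation in (HI), however, is a gradient, and this makes a difference. If $A$ has a potential, then (HI) can be solved by minimization, with no $(S)_+$ condition. One could therefore hope for an existence theorem that interpolates between the two cases, covering for instance small finite rank perturbations of potential operators.

We show that there is no such theorem. Suppose that $A$ is demicontinuous, coercive and nearly monotone in the sense of (2.1) below; the last property holds for every sum of a monotone and a compact operator. Then (HI) is solvable for all admissible data exactly when $A$ satisfies $(S)_+$ or has a potential. No differentiability of $A$ and no further condition on $X$ or $C$ is required. The sufficiency is essentially known. The necessity is the main result, and we know of no earlier result of this kind.

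The paper is arranged as follows. Section 2 fixes the terminology. In Section 3 we prove a selection lemma and use it to construct an unsolvable inequality for each operator of the above class that has neither property. Section 4 contains the characterization and two consequences, one of them for elliptic operators with drift. Section 5 gives two examples, which test the regularity of $J$ and the monotonicity of $A$.

## 2. Definitions and Notations

We write $\rightharpoonup$ for weak convergence, and $v\cdot v'$ for the Euclidean scalar product. The letter $c$ denotes positive constants that may change from line to line.

The operator $A$ is *demicontinuous* if $x_k\to x$ in $C$ implies $Ax_k\rightharpoonup Ax$. It is then bounded on a relative neighborhood of each compact subset of $C$. It is *$x_0$-coercive*, where $x_0\in C$, if $\langle Ax,x-x_0\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $C$. This is no restriction when $C$ is bounded.

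Consider the sequences $x_k\rightharpoonup x$ in $C$ with $\limsup\langle Ax_k,x_k-x\rangle\le0$. The operator *satisfies $(S)_+$* if all of them converge in norm. It is *pseudomonotone* if all of them satisfy $\limsup\langle Ax_k,y-x_k\rangle\le\langle Ax,y-x\rangle$ for every $y\in C$. Pseudomonotonicity is phrased with nets in [10]; demicontinuous monotone operators have it in both senses.

A seminorm $p$ on $X$ is *compact* if $p(x_k)\to0$ whenever $x_k\rightharpoonup0$. Such a seminorm is continuous. We call $A$ *nearly monotone* if each bounded set $B\subset C$ admits a compact seminorm $p_B$ with

$$\langle Ax-Ay,x-y\rangle\ge-p_B(x-y)\quad\text{for all }x,y\in B. \tag{2.1}$$

This is a variant of Dubinskii's condition of semibounded variation [5]. It holds if $A=A_1+A_2$, where $A_1$ is monotone and $A_2$ maps bounded sets to relatively compact sets: take $p_B(h)=2\sup_{x\in B}|\langle A_2x,h\rangle|$.

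For demicontinuous $A$ and $x,y\in C$, put
$$I(x,y)=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt .$$
We say that $A$ *has a potential* if $I(x,y)=\Psi(y)-\Psi(x)$ for some $\Psi:C\to\mathbb R$. The number $I(x,y)+I(y,z)+I(z,x)$ is the *circulation* of $A$ around the triangle with vertices $x,y,z$. It vanishes for degenerate triangles. For any fixed $z\in C$, the operator has a potential if and only if its circulation vanishes around all triangles in $C$ with vertex $z$, since one can then take $\Psi=I(z,\cdot)$.

The function $J$ is locally Lipschitz on a neighborhood of $C$, and $J^0$ is its Clarke directional derivative [3]. By definition, $J\in QPM(C)$ if $x_k\rightharpoonup x$ in $C$ and $\liminf J^0(x_k,x-x_k)\ge0$ imply $J^0(x_k,x-x_k)\to0$. Passing to subsequences, we see that this is the same as

$$\limsup J^0(x_k,x-x_k)\le0\quad\text{whenever }x_k\rightharpoonup x\text{ in }C. \tag{2.2}$$

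The class $PM(C)$ is defined by the same premise, with the conclusion $\limsup J^0(x_k,y-x_k)\le J^0(x,y-x)$ for all $y\in C$. Given $x_0$, we call $J$ *admissible* if it belongs to $QPM(C)$ and satisfies the growth bound of [10],

$$J^0(y,x_0-y)\le c(1+\|y\|)\quad\text{for all }y\in C. \tag{2.3}$$

Finally, $\mathcal K(X)$ is the class of functions $J\in C^1(X)$ for which $J'(X)$ is relatively compact in $X'$. Every $J\in\mathcal K(X)$ is admissible, because weakly null sequences converge uniformly on compact subsets of $X'$.

## 3. Operators without the $(S)_+$ Condition

### 3.1. A Selection Lemma

When $(S)_+$ fails, near monotonicity turns the offending sequence into an infinite dimensional simplex on which $A$ satisfies useful one-sided bounds.

We use the Bessaga–Pełczyński selection principle: a weakly null sequence whose norms are bounded away from zero has a basic subsequence. The coefficient functionals of a basic sequence that is bounded away from zero are uniformly bounded. See [4, Chapter V].

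**Lemma 3.1.** *Let $A$ be demicontinuous and nearly monotone. Suppose that $C$ contains a sequence $x_k\rightharpoonup0$ with $\inf\|x_k\|>0$ and $\limsup\langle Ax_k,x_k\rangle\le0$. Then any two linearly independent vectors $u_1,u_2\in C$ can be completed to a bounded sequence $(u_j)_{j\ge0}$ in $C$ with the following property. If $Y$ is the closed convex hull of $0$ and all the $u_j$, there are functionals $f_j\in X'$ and a compact seminorm $p$ such that*

(i) *$f_i(u_j)=\delta_{ij}$ for all $i,j$, and $f_j\rightharpoonup0$;*

(ii) *$p>0$ on $Y\setminus\{0\}$, and $\langle Ay,-y\rangle\le p(y)$ for all $y\in Y$;*

(iii) *$p(u_j)\le e^{-j^2}$ and $\langle Ay,u_j-y\rangle\le p(y)+e^{-j^2}$ for all $j\ge3$ and $y\in Y$.*

*Proof.* Let $B$ be the closed convex hull of $0,u_1,u_2$ and the $x_k$. For $0<t<1$, (2.1) gives
$$\langle A(tx_k),x_k\rangle\le\langle Ax_k,x_k\rangle+p_B(x_k).$$
Hence $(tx_k)$ satisfies the same hypotheses as $(x_k)$. Since $A$ is bounded near $0$, we may take $t$ small, pass to a subsequence, and assume that $Ax_k\rightharpoonup\xi$. Applying (2.1) to $x_k$ and $0$, we also get $\langle Ax_k,x_k\rangle\to0$.

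As $B$ is separable, there are functionals $g_1,g_2,\dots$ of norm one with no common zero in $B\setminus\{0\}$. The seminorm
$$p(h)=p_B(h)+|\langle A0,h\rangle|+|\langle\xi,h\rangle|+\sum_i2^{-i}|g_i(h)|$$
is compact. By (2.1), it satisfies (ii) on all of $B$.

We may assume that $(x_k)$ is basic. The closed spans of its tails intersect in $\{0\}$, so one of them meets the plane spanned by $u_1,u_2$ only at $0$. After dropping finitely many terms, the sequence $u_1,u_2,x_1,x_2,\dots$ is therefore basic. Extend its coefficient functionals to $X$ with the same norms. Along a subsequence, the functionals attached to the $x_k$ converge weakly to a functional that vanishes at $u_1,u_2$ and at every $x_k$. Subtracting this limit from them makes them weakly null and preserves biorthogonality. Thus (i) will hold for any further subsequence.

Put $u_0=x_1$ and $\varepsilon_j=e^{-j^2}/3$. Select $u_3,u_4,\dots$ successively from the remaining terms so that, for all $j\ge3$ and $i\ge0$,
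$$|\langle Au_j,u_j\rangle|\le\varepsilon_j,\qquad p(u_j)\le\varepsilon_j,\qquad|\langle Au_j-\xi,u_i\rangle|\le\varepsilon_j .$$
Each step imposes finitely many conditions. All sufficiently late terms meet them, because $x_k\rightharpoonup0$, $Ax_k\rightharpoonup\xi$ and $\langle Ax_k,x_k\rangle\to0$.

The last of the three bounds extends from the $u_i$ to all $y\in Y$. Consequently, for $j\ge 3$ and $y\in Y$,
$$\langle Ay,u_j-y\rangle\le\langle Au_j,u_j-y\rangle+p_B(u_j)+p_B(y)\le3\varepsilon_j+|\langle\xi,y\rangle|+p_B(y).$$
This proves (iii). □

### 3.2. A General Nonexistence Result

**Theorem 3.2.** *Let $A:C\to X'$ be demicontinuous and nearly monotone, and let $l\in X'$. Suppose that*

(A1) *$A$ does not satisfy $(S)_+$;*

(A2) *$A$ has no potential.*

*Then there are $J\in\mathcal K(X)$ and a continuous convex function $\varphi:X\to[0,\infty)$ for which (HI) has no solution.*

The function $J$ will be close to a large multiple of $sG(V)$. Here $s\in[0,1]$ is one coordinate, and $V$ reads a pair of other coordinates, which moves off to infinity along the sequence $(u_j)$ as $s\to0$. The idea of letting a solution escape along infinitely many coordinates goes back to Kakutani's fixed point free map [9].

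The planar function $G$ has a positive maximum surrounded by a circle of negative minima. Near the maximum, the inequality forces $s$ down to $0$, where $V=0$ and $G(V)$ is negative. Near the circle, it forces $s$ up to $1$, where the circulation of $A$ excludes a solution.

*Proof.* Replacing $A$ by $A-l$, we assume that $l=0$. By (A1), after a translation, $C$ contains a sequence as in Lemma 3.1. By (A2), the circulation of $A$ is nonzero around some triangle in $C$ with vertices $0,u_1,u_2$. Let $u_j,f_j,p,Y$ be given by the lemma.

*Step 1: two planar functions.* Put
$$Q=\{v\in\mathbb R^2:v_1,v_2\ge0,\ v_1+v_2\le1\},\qquad Uv=v_1u_1+v_2u_2 .$$
The field $\alpha(v)=U^*A(Uv)$ is continuous on $Q$ and has nonzero circulation around $\partial Q$.

There is a closed disc $D\subset\operatorname{int}Q$ such that $\alpha$ has nonzero circulation around $\partial D$. Otherwise the mollifications of $\alpha$ would be curl free, by Green's formula. The circulation of $\alpha$ would then vanish around every triangle in $\operatorname{int}Q$, and by continuity around $\partial Q$.

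Let $\omega$ and $\rho$ be the center and radius of $D$, and let $T(v)$ be the vector $v-\omega$ rotated through $\pi/2$. The mean $\kappa$ of $\alpha\cdot T$ over $\partial D$ is nonzero. As a function of the angle on $\partial D$, the difference $\kappa-\alpha\cdot T$ has a periodic $C^1$ primitive. Multiplying it by a radial cutoff, we obtain $q\in C^1_c(\mathbb R^2)$ with $(\alpha+\nabla q)\cdot T=\kappa$ on $\partial D$.

By demicontinuity and the compactness of $\partial D$, there is $r>0$ such that

$$\langle A(Uv+h),UT(v)\rangle+\nabla q(v)\cdot T(v)\ne0 \tag{3.1}$$

whenever $\operatorname{dist}(v,\partial D)\le r$, $\|h\|\le r$ and $Uv+h\in C$. Decreasing $r$, we may also assume that $A$ is bounded on the points of $C$ within distance $r$ of $UQ$.

Next define
$$G(v)=(1-2t)e^{-2t},\qquad t=|v-\omega|^2/\rho^2 .$$
Its derivative with respect to $t$ is $4(t-1)e^{-2t}$. Both $G$ and $\nabla G$ are bounded, and

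$$G(\omega)=1,\qquad G=-e^{-2}\text{ on }\partial D,\qquad G(0)<0,\qquad\nabla G\cdot T=0. \tag{3.2}$$

The gradient vanishes only on $\{\omega\}\cup\partial D$. Outside $D$ it is a positive multiple of $v-\omega$.

*Step 2: a convex subset of $C$.* Choose $\delta\in(0,1/2)$ so small that $2\delta\sup_j\|u_j\|\le r$ and that $D$ lies in the interior of $Q'=(1-2\delta)Q$. Let $Z$ be the closed convex hull of $0$ and the $u_j$ with $j\ge3$. Put $a=\delta u_0$ and
$$K=\{sa+Uv+\delta z:\ s\in[0,1],\ v\in Q',\ z\in Z\}.$$
This is a closed bounded convex subset of $Y\subset C$, and $A$ is bounded on it.

Set $\sigma=f_0/\delta$, $L_0=(f_1,f_2)$ and $U_0=U$. For $n\ge1$, set
$$L_n=\delta^{-1}(f_{2n+1},f_{2n+2}),\qquad U_nv=\delta(v_1u_{2n+1}+v_2u_{2n+2}).$$
Then $\sigma(a)=1$, $\sigma U_n=0$, $L_na=0$ and $L_mU_n=\delta_{mn}\,\mathrm{Id}$. For $y\in K$ we have $\sigma(y)\in[0,1]$ and $L_ny\in Q$. The maps $L_n:X\to\mathbb R^2$ are uniformly bounded and tend to zero pointwise.

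With $\lambda=2\sup_Kp$, define the convex Lipschitz function
$$\varphi_0(y)=\max\{0,\ 2p(y)-\lambda\sigma(y)\}.$$
On $K$ it satisfies $2p-\lambda\sigma\le\varphi_0\le2p$, and it vanishes at the points of $K$ where $\sigma=1$.

*Step 3: the function $J$.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-1,2]$; we apply $\chi$ to vectors coordinatewise. Fix a smooth function $w:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Choose $\eta>0$ with

$$3\eta\,\|w'\|_\infty\|\nabla G\|_\infty\le\tfrac1{10}. \tag{3.3}$$

For $n\ge0$, let $w_n(s)=w(\eta\log(1/s)-n)$ if $s>0$, and $w_n(s)=0$ if $s\le0$. Call $n$ *active* at $s>0$ if $\eta\log(1/s)-n\in(-1,2)$. Inactive indices have $w_n(s)=w_n'(s)=0$. At most three indices are active at $s$, and they satisfy

$$|s\,w_n'(s)|\le\eta\|w'\|_\infty,\qquad e^{-(n+2)/\eta}<s<e^{-(n-1)/\eta}. \tag{3.4}$$

For a positive integer $M$, put $g=MG+q$ and
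$$V(y)=\sum_{n\ge0}w_n(\sigma(y))\,\chi(L_ny),\qquad J_M(y)=\chi(\sigma(y))\,g(V(y)).$$

We check that $J_M\in\mathcal K(X)$. Write $s=\sigma(y)$ and $V=V(y)$. For $s<0$ we have $J_M'(y)=\chi'(s)g(0)\sigma$. For $s>0$ the sum is locally finite, so $J_M$ is $C^1$ there, and

$$\begin{aligned}\langle J_M'(y),h\rangle={}&\Big[\chi'(s)g(V)+\chi(s)\sum_nw_n'(s)\,\nabla g(V)\cdot\chi(L_ny)\Big]\sigma(h)\\&+\chi(s)\sum_nw_n(s)\,\nabla g(V)\cdot D\chi(L_ny)L_nh .\end{aligned} \tag{3.5}$$

Now let $\sigma(y_0)=0$, and let $y\to y_0$ with $s>0$. The active indices tend to infinity, and for them
$$|L_ny|\le|L_ny_0|+c\|y-y_0\|\to0 .$$
Thus $V\to0$, and (3.4), (3.5) give $J_M'(y)\to g(0)\sigma$ in norm. Moreover, for either sign of $s$,
$$J_M(y)-g(0)s=s\,(g(V)-g(0))=o(\|y-y_0\|).$$
Hence $J_M\in C^1(X)$, and

$$J_M'(y)=g(0)\sigma\quad\text{whenever }\sigma(y)=0. \tag{3.6}$$

Since $|\chi(s)|\le c|s|$, formulas (3.4) and (3.5) also show that, for fixed $M$, the set $J_M'(X)$ lies in the compact set
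$$\Big\{t\sigma+\sum_nL_n^*\zeta_n:\ |t|\le c,\ |\zeta_n|\le ce^{-n/\eta}\Big\}.$$

*Step 4: there is no solution on $K$ for some $M$.* Put
$$E_M(y,y')=\langle Ay+J_M'(y),y'-y\rangle+\varphi_0(y')-\varphi_0(y).$$
Suppose, to the contrary, that for every $M$ there is $y=y_M\in K$ with

$$E_M(y,y')\ge0\quad\text{for all }y'\in K. \tag{3.7}$$

Write $s=\sigma(y)$ and $v=V(y)$, so that $|v|\le3$. In this step the constants do not depend on $M$.

If $s=0$ and $y\ne0$, then (3.6) and Lemma 3.1(ii) give $E_M(y,0)\le p(y)-2p(y)<0$. If $y=0$, then $E_M(0,a)\le c+MG(0)$, which is negative for large $M$. Hence $s>0$ for all large $M$.

Let $n=\lfloor\eta\log(1/s)\rfloor$. Then $w_n(s)=1$ and $s\ge e^{-(n+1)/\eta}$. For $v'\in Q'$, consider the point $y'=sa+U_nv'$ of $K$. We claim that

$$\langle Ay,y'-y\rangle+\varphi_0(y')-\varphi_0(y)\le cs. \tag{3.8}$$

If $n=0$, this holds because the left side is bounded and $s\ge e^{-1/\eta}$. If $n\ge1$, then $U_nv'$ is a convex combination of $0,u_{2n+1},u_{2n+2}$. With $\varepsilon=e^{-(2n+1)^2}$, Lemma 3.1 gives
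$$\langle Ay,y'-y\rangle\le p(y)+\varepsilon+cs,\qquad\varphi_0(y')\le2\varepsilon+cs .$$
Also $\varphi_0(y)\ge2p(y)-\lambda s$. Finally, $\varepsilon/s\le e^{(n+1)/\eta-(2n+1)^2}$ is bounded independently of $n$. This proves (3.8).

On the segment from $y$ to $y'$, the functional $\sigma$ is constant and $V$ is affine, with $V(y')=v'$. Therefore
$$\langle J_M'(y),y'-y\rangle=s\,(M\nabla G+\nabla q)(v)\cdot(v'-v).$$
Insert this and (3.8) into (3.7), and divide by $Ms$. We obtain
$$\nabla G(v)\cdot(v'-v)\ge-c/M\quad\text{for all }v'\in Q'.$$

Pass to a subsequence of the integers $M$ along which $v\to v_\infty$. Then $\nabla G(v_\infty)\cdot(v'-v_\infty)\ge0$ for all $v'\in Q'$. Taking $v'=\omega$ shows that $v_\infty\in D$. Since $D\subset\operatorname{int}Q'$, it follows that $\nabla G(v_\infty)=0$. Thus $v_\infty=\omega$ or $v_\infty\in\partial D$.

We now vary $s$. By (3.3), (3.4) and (3.5),

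$$|\langle J_M'(y),a\rangle-MG(v)|\le M/10+c. \tag{3.9}$$

If $v_\infty=\omega$, then $G(v)\to1$. For large $M$ this gives
$$E_M(y,y-sa)\le s(c-M/2)<0,$$
contrary to (3.7).

So $v_\infty\in\partial D$, and $G(v)\to-e^{-2}<-1/8$. For large $M$, (3.9) gives
$$E_M(y,y+(1-s)a)\le(1-s)(c-M/40),$$
and (3.7) forces $s=1$.

On the part of $K$ where $\sigma=1$, we have $V=L_0$ and $\varphi_0=0$. Hence $y=Uv+h$ with $\|h\|\le r$. For large $M$, the point $v$ is interior to $Q'$ and within distance $r$ of $\partial D$. We may thus use $y'=y\pm tUT(v)$ in (3.7), with $t>0$ small. Since $\nabla G\cdot T=0$, the result is
$$\langle Ay,UT(v)\rangle+\nabla q(v)\cdot T(v)=0 .$$
This contradicts (3.1).

*Step 5: from $K$ to $C$.* Fix an $M$ for which (3.7) has no solution in $K$. Put $J=J_M$ and $d(y)=\operatorname{dist}(y,K)$. For $t\ge0$, let $m(t)$ be the least number in $[1,\infty]$ such that
$$E_M(y,y')\le(m(t)-1)\|y'-y\|$$
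for all distinct $y'\in K$ and $y\in C$ with $d(y)\le t$.

This number is finite. Indeed, (2.1) gives $\langle Ay,y'-y\rangle\le\langle Ay',y'-y\rangle+p_B(y'-y)$ with $B=C\cap\{d\le t\}$. In addition, $A$ is bounded on $K$, $J'$ is bounded, and $\varphi_0$ is Lipschitz.

Since $m$ is nondecreasing, the function $\theta(t)=\int_0^{2t}m$ is continuous, convex and increasing, and $\theta(t)\ge tm(t)$. Define
$$\varphi=\varphi_0+\theta\circ d .$$
As $\varphi=\varphi_0$ on $K$, no point of $K$ solves (HI). If $y\in C\setminus K$ and $y'$ is a nearest point to $y$ in $K$, then
$$\langle Ay+J'(y),y'-y\rangle+\varphi(y')-\varphi(y)=E_M(y,y')-\theta(d(y))\le-d(y)<0 .$$
So $y$ is not a solution either. □

**Remark 3.3.** For monotone $A$, the function $J$ just constructed is about as regular as it can be. Suppose that $J\in\mathcal K(X)$ and that $J'$ is uniformly continuous on bounded sets. Then $J$ is weakly sequentially continuous, and its difference quotients converge uniformly on bounded sets. It follows that $J'$ maps weakly convergent sequences to norm convergent ones, a classical fact (see [13]). Hence $J\in PM(C)$, and the coercive problem is covered by the theory of pseudomonotone operators.

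## 4. Hemivariational Inequalities

### 4.1. The Characterization

We first record the two existence results, with short proofs under our hypotheses. Part (i) below is the second case of [10, Theorem 5.2] in sequential form, and its proof is that of Brézis, Nirenberg and Stampacchia [1]. Part (ii) is the direct method; see [7] for minimization principles for hemivariational inequalities.

**Proposition 4.1.** *Let $A$ be demicontinuous and $x_0$-coercive, and let $J$ be admissible.*

(i) *If $A$ satisfies $(S)_+$, the solution set of (HI) is nonempty and relatively compact.*

(ii) *If $A$ is nearly monotone and has a potential, then (HI) has a solution.*

*Proof.* Let $\Phi(\bar x,y)$ be the left side of (HI). It is convex in $y$, norm upper semicontinuous in $\bar x$, and zero on the diagonal.

Since $\varphi$ has a continuous affine minorant, coercivity and (2.3) give $R>\|x_0\|$ with $\Phi(x,x_0)<0$ for $\|x\|\ge R$. A solution on $C\cap\{\|x\|\le R\}$ thus has norm less than $R$, and by convexity it solves (HI) on $C$. Every solution on $C$ also has norm less than $R$. We may therefore assume that $C$ is bounded.

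(i) By (2.2), the weak lower semicontinuity of $\varphi$, and $(S)_+$,

$$x_k\rightharpoonup x\ \text{ and }\ \Phi(x_k,x)\ge0\quad\text{imply}\quad x_k\to x. \tag{4.1}$$

This gives the relative compactness.

For a nonempty finite set $F\subset C$, let $S_F$ be the set of $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in F$. Ky Fan's inequality [6], applied on the convex hull of $F$, shows that $S_F$ is nonempty. By weak compactness, some $x$ lies in the weak closure of every $S_F$.

In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set [4, Chapter III]. Given $y\in C$, choose $x_k\in S_{\{x,y\}}$ with $x_k\rightharpoonup x$. Then $x_k\to x$ by (4.1), and so $\Phi(x,y)\ge0$.

(ii) Let $\Psi$ be a potential, and let $x_k\rightharpoonup x$ in $C$. Integrating (2.1) along a segment gives
$$\Psi(x_k)-\Psi(x)\ge\langle Ax,x_k-x\rangle-p_C(x_k-x)\to0 .$$

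Next fix a small $\delta>0$ and put $y_k=x+\delta(x_k-x)$. Lebourg's mean value theorem [3, Theorem 2.3.7] gives points $z_k=x+t_k(x_k-x)$, with $t_k\in[\delta,1]$, such that
$$J(y_k)-J(x_k)\le J^0(z_k,y_k-x_k)=\frac{1-\delta}{t_k}\,J^0(z_k,x-z_k).$$
Since $z_k\rightharpoonup x$, the upper limit of the right side is at most $0$. Also $|J(y_k)-J(x)|\le c\delta$, because $J$ is Lipschitz near $x$. Letting $\delta\to0$, we get $J(x)\le\liminf J(x_k)$.

Thus $\Psi+J+\varphi-l$ is weakly sequentially lower semicontinuous and attains its minimum on $C$. Taking difference quotients at a minimizer yields (HI). □

**Theorem 4.2.** *Let $A:C\to X'$ be demicontinuous, nearly monotone and $x_0$-coercive. The following are equivalent:*

(B1) *$A$ satisfies $(S)_+$ or has a potential;*

(B2) *(HI) is solvable for every admissible $J$, every convex lower semicontinuous $\varphi:C\to\mathbb R$ and every $l\in X'$;*

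(B3) *(HI) is solvable for every admissible $J$, with $\varphi=0$ and $l=0$;*

(B4) *(HI) is solvable for every $J\in\mathcal K(X)$ and every continuous convex $\varphi:X\to\mathbb R$, with $l=0$.*

*Proof.* By Proposition 4.1, (B1) implies (B2). Clearly (B2) implies (B3) and (B4).

Suppose that (B1) fails, and take $J,\varphi$ from Theorem 3.2 with $l=0$. Then (B4) fails. The function $\widetilde J=J+\varphi$ is locally Lipschitz and satisfies
$$\widetilde J^0(x,y-x)\le\langle J'(x),y-x\rangle+\varphi(y)-\varphi(x).$$
Since $\varphi$ is nonnegative and weakly lower semicontinuous, this shows that $\widetilde J$ satisfies (2.2) and (2.3). It also shows that a solution for the pair $(\widetilde J,0)$ would be a solution for $(J,\varphi)$. Hence (B3) fails. □

**Remark 4.3.** A demicontinuous monotone operator satisfies hypothesis (i) of [10, Theorem 5.2]. Within this class, the $(S)_+$ condition in hypothesis (ii) of that theorem can be weakened to (B1), and no further.

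### 4.2. Two Consequences

Of the two properties in (B1), only $(S)_+$ survives small perturbations. A bounded linear map $R:X\to X'$ is called *skew* if $\langle Rx,x\rangle=0$ for all $x$.

**Corollary 4.4.** *Let $A$ be as in Theorem 4.2. If $A$ satisfies $(S)_+$, then $A+R$ has property (B2) for every skew $R$ of rank two. Otherwise there are skew maps $R$ of rank two and of arbitrarily small norm for which $A+R$ does not have it.*

*Proof.* Adding such an $R$ preserves the hypotheses of Theorem 4.2, and it preserves both $(S)_+$ and its failure. This gives the first statement.

If $(S)_+$ fails, then $C$ is infinite dimensional. So it contains a nondegenerate triangle with vertices $x,x+u_1,x+u_2$. Choose $f_1,f_2\in X'$ biorthogonal to $u_1,u_2$, and put $Rh=f_1(h)f_2-f_2(h)f_1$. The circulation of $R$ around the triangle is $\langle Ru_1,u_2\rangle=1$. Hence $A+tR$ has a potential for at most one $t$, and Theorem 4.2 applies. □

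For elliptic operators with drift, the characterization becomes a pointwise condition. Let $\Omega\subset\mathbb R^N$ be bounded, open and nonempty, and let $b\in\mathbb R^N\setminus\{0\}$. Let $\mathbf a:\mathbb R^N\to\mathbb R^N$ be continuous and monotone, with
$$|\mathbf a(\xi)|\le c(1+|\xi|),\qquad\mathbf a(\xi)\cdot\xi\ge c^{-1}|\xi|^2-c .$$
On $C=X=H_0^1(\Omega)$, with $x_0=0$, define
$$\langle Au,v\rangle=\int_\Omega\big(\mathbf a(\nabla u)\cdot\nabla v+(b\cdot\nabla u)\,v\big)\,dx .$$

**Corollary 4.5.** *This operator has property (B2) if and only if $\mathbf a$ is strictly monotone.*

Here, as in (B2), $J$ ranges over all admissible functionals, not only over integral ones.

*Proof.* The drift term is skew, so $A$ is continuous, monotone and coercive.

Choose $u,v\in C_c^\infty(\mathbb R^N)$ with $c_2=\int(b\cdot\nabla u)v\ne0$, and fix $x_*\in\Omega$. For small $t>0$, consider the triangle with vertices $0$, $tu((\cdot-x_*)/t)$ and $tv((\cdot-x_*)/t)$. The circulation of $A$ around it is $t^N(c_1+tc_2)$, with $c_1$ independent of $t$. So $A$ has no potential, and it remains to decide when $(S)_+$ holds.

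Let $\mathbf a$ be strictly monotone. We recall the classical argument, which goes back to Leray and Lions [11]. Suppose that $u_k\rightharpoonup u$ and $\limsup\langle Au_k,u_k-u\rangle\le0$. Then
$$D_k=(\mathbf a(\nabla u_k)-\mathbf a(\nabla u))\cdot\nabla(u_k-u)\to0\quad\text{in }L^1(\Omega),$$
and the growth conditions give $|\nabla u_k|^2\le c(1+|\nabla u|^2+D_k)$. Along any subsequence on which $D_k\to0$ almost everywhere, strict monotonicity gives $\nabla u_k\to\nabla u$ almost everywhere. Vitali's theorem then gives $u_k\to u$.

If $\mathbf a$ is not strictly monotone, there are $\xi$ and $\zeta\ne0$ such that $\mathbf a(\xi+t\zeta)\cdot\zeta$ is constant for $|t|\le1$. Take $u\in X$ with $\nabla u=\xi$ on a ball in $\Omega$, and a nonzero smooth function $\psi$ supported in that ball with $0\le\psi\le1$. Put
$$h_k(x)=k^{-1}\psi(x)\sin(k\zeta\cdot x).$$
Then $\nabla h_k=\psi\cos(k\zeta\cdot x)\zeta+O(1/k)$ uniformly. So $h_k$ tends to zero weakly but not in norm, while $\langle A(u+h_k)-Au,h_k\rangle\to0$. Thus $(S)_+$ fails. □

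## 5. Examples

### 5.1. A polynomial superpotential

Remark 3.3 concerns functions with compact derivative. In the whole class $QPM(C)$, smoothness does not restore solvability.

Let $X=\mathbb R^2\times\ell^2$, let $C=[0,1]^2\times\{\|z\|\le1\}$, and let $b=(2^{-n})_{n\ge0}$. Define
$$A(s,t,z)=\big(0,\ \langle b,z\rangle,\ -tb\big),$$
$$J(s,t,z)=\frac12\sum_n(s+b_n^2)z_n^2-t\langle b,z\rangle+\frac18\Big(\frac{t^3}3-st-s\Big).$$
The operator $A$ is skew and of rank two, and $J$ is a cubic polynomial.

**Proposition 5.1.** *The function $J$ is admissible, and (HI) with $\varphi=0$, $l=0$ has no solution.*

*Proof.* Let $x_k=(s_k,t_k,z^k)\rightharpoonup x=(s,t,z)$ in $C$. Then
$$\langle J'(x_k),x-x_k\rangle=-\sum_n(s_k+b_n^2)(z_n^k-z_n)^2+o(1),$$
which gives (2.2). The bound (2.3) holds because $J'$ is bounded on the bounded set $C$.

The three components of $A+J'$ are
$$F_s=\frac{\|z\|^2}2-\frac{t+1}8,\qquad F_t=\frac{t^2-s}8,\qquad(F_z)_n=(s+b_n^2)z_n-2tb_n .$$
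Suppose that $(s,t,z)$ is a solution. We may test each variable separately. Testing the second with $\sqrt s$ gives $t=\sqrt s$.

If $s=0$, testing the third variable with $0$ gives $z=0$. Then $F_s=-1/8$, and testing the first variable with $1$ gives a contradiction.

If $s>0$, then either $\|z\|=1$ or $F_z=0$. In the latter case, choose $n$ with $t\le b_n<2t$. Then
$$z_n=\frac{2tb_n}{t^2+b_n^2}\ge\frac45 .$$
In both cases $F_s\ge8/25-1/4>0$, and testing the first variable with $0$ gives a contradiction. □

**Remark 5.2.** The degree cannot be lowered. A continuous quadratic polynomial has a weakly continuous derivative, so it belongs to $PM(C)$ as soon as it belongs to $QPM(C)$.

### 5.2. The role of near monotonicity

Condition (2.1) cannot be replaced by pseudomonotonicity in Theorem 4.2.

**Proposition 5.3.** *On $C=X=\ell^2$ there is a continuous, coercive, pseudomonotone operator, bounded on bounded sets, that has property (B2) but not (B1).*

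*Proof.* Let $(e_n)_{n\ge1}$ be the usual basis, and let $Rx=x_1e_2-x_2e_1$. Put $\beta_0=1$ and, for $1\le N\le\infty$,
$$\beta_N(x)=\min\Big\{1,\ 2\inf_{n\le N}\|x-e_n\|\Big\}.$$
The operators $A_Nx=\beta_N(x)x+Rx$ are continuous, $0$-coercive and bounded on bounded sets.

Let $x^k\rightharpoonup x$ and $\limsup\langle A_Nx^k,x^k-x\rangle\le0$. Then $\beta_N(x^k)\|x^k-x\|^2\to0$. For finite $N$ this implies $x^k\to x$, so $A_N$ satisfies $(S)_+$.

For $N=\infty$, a subsequence that stays away from $x$ must approach basis vectors whose indices tend to infinity. In that case $x=0$, and $A_\infty x^k\to0$ along the subsequence. Hence $A_\infty x^k\to A_\infty x$ in all cases, and $A_\infty$ is pseudomonotone.

The operator $A_\infty$ fails $(S)_+$, since $A_\infty e_n=0$ for $n\ge3$. It has no potential, since it equals $\mathrm{Id}+R$ near the origin.

Now fix $J,\varphi,l$ as in (B2). By Proposition 4.1(i), the solution set $\Sigma$ for $A_0$ is relatively compact. The open balls $B_n$ with centers $e_n$ and radius $1/2$ are uniformly separated, so there is a finite $N$ with $\Sigma\cap B_n=\emptyset$ for all $n>N$.

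Let $x$ solve (HI) for $A_N$. If $x\in B_n$ for some $n>N$, then $A_Nx=A_0x$, so $x\in\Sigma$, which is impossible. Hence $A_Nx=A_\infty x$, and $x$ solves (HI) for $A_\infty$. □

**Remark 5.4.** We do not know a characterization of (B2) among all pseudomonotone operators.
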